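# PAYING TWO IMAGES FOR POOLED PRECISION: SHARP BLOCK CALIBRATION FOR QUERIES, IMAGES, AND DATASETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Open-vocabulary detectors are often run over a whole image collection, and the user then needs the collected output to be mostly correct. Block calibration bounds the expected false fraction per query or per image, but the false fraction of the collected output can approach one under both bounds. We give a randomized release rule that controls the false discovery rate per query, per image, and over the entire dataset, separately or simultaneously. It assumes only that complete images are exchangeable, so candidate counts may be unbounded and score-dependent, and dependence inside an image is arbitrary. The rule also has a finite-sample release guarantee. For any one target and on every dataset, its expected output is at least as large as that of the plug-in threshold corrected by two worst-case images. Controlling two targets costs four images, and controlling all three costs eight. For the dataset target, the constant two is optimal, even among rules that know the data distribution. Randomization is essential: with $n$ calibration images, a deterministic rule needs a correction of order at least $\sqrt n$ images.

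## 1 INTRODUCTION

A text-prompted detector makes it cheap to annotate a large image collection: name the categories, run the frozen model, and keep the boxes that look reliable. What matters afterward is the fraction of kept boxes that are wrong. This fraction is hard to certify. Boxes from one image tend to fail together, their number depends on their scores, and a few crowded images can supply most of the output. The threshold is also chosen using the same labeled images that measure its error.

Block calibration (Anonymous, 2026) handles this dependence by treating an image and its queries as one exchangeable unit. Its main result, Proposition 1, shows that block-normalized evidence and the e-value Benjamini–Hochberg rule (e-BH) (Wang & Ramdas, 2022) control the false fraction averaged over queries. A variant controls the false fraction within an image. As that work notes, neither result covers precision pooled over a dataset. The gap can be large: its experiment with 1,280 prompts reports 0.80% query-average error and 26.67% pooled precision. Existing pooled guarantees allow one candidate per instance (Jin & Candès, 2023a; Bai & Jin, 2026), require group sizes independent of the observations (Lee & Ren, 2025), or fix the evidence thresholds before calibration (Khazem, 2026).

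We propose *randomized block calibration*, which retains the query and image guarantees and adds the dataset guarantee. The starting point is the plug-in rule, which takes the most liberal threshold whose estimated error meets the target. We perturb its error budget by a mean-zero geometric number of images, and withhold output with a probability set by the effect of one further image. The zero mean gives error control at the nominal level. The geometric law makes the output gained from liberal draws pay for the output withheld. The expected release count is therefore at least that of the plug-in rule with a correction of two images for one target, and eight for all three (Theorem 1). No smoothness, margin, or stability condition is needed.

We then show that the dataset result cannot be improved in two respects. No valid rule matches the plug-in count at a correction below two images (Theorem 2). No valid deterministic rule matches it at a correction of $o(\sqrt n)$ images (Theorem 3). To our knowledge, neither the release guarantee nor these limits were known. Appendix C describes the closest work and the ideas we borrow.

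## 2 Problem Setup

All statements are conditional on the fitting data that fix the detector, score map, and preprocessing. Blocks $Z_1,\dots,Z_n$ are labeled calibration images, and $Z_{n+1},\dots,Z_{n+m}$ are test images whose labels are hidden. Each block has $Q$ queries, and each query produces a finite *family* of candidates. A candidate may be a box or a cluster of boxes. We assume that the $n+m$ blocks are exchangeable. For $m=1$, this is the assumption of Anonymous (2026, Proposition 1).

Candidate $x$ has a loss $y(x)\in[0,1]$, usually the indicator that it is false. It also has an *entry time* $e(x)\in\mathbb R\cup\{+\infty\}$, computed from its unlabeled block by a fixed rule. Threshold $t<+\infty$ admits the candidates with $e(x)\le t$. For example, $e(x)$ can be the negative detector score, with $+\infty$ for candidates removed by a score floor or a per-image cap.

Write $a\vee b=\max(a,b)$. For a candidate set $W$, let $y(W)=\sum_{x\in W}y(x)$ and $\mathrm{FDP}(W)=y(W)/(|W|\vee1)$. The test candidates have three nested partitions: $\mathcal P_{\rm fam}$ into $mQ$ families, $\mathcal P_{\rm img}$ into $m$ images, and $\mathcal P_{\rm data}$ into one cell. Empty cells are counted. A release $\mathcal R$ has false discovery rates

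$$\mathrm{FDR}_s=\mathbb E\left[\frac1{|\mathcal P_s|}\sum_{P\in\mathcal P_s}\mathrm{FDP}(\mathcal R\cap P)\right],\qquad s\in\{\mathrm{fam},\mathrm{img},\mathrm{data}\}.\tag{1}$$

The expectation covers the blocks and any randomness in the rule. The first two rates are the mean-family and within-image pooled targets of Anonymous (2026). The third is the expected false fraction of the entire output. The user fixes a nonempty set $\mathcal S$ of targets and levels $\alpha_s\in(0,1)$. We abbreviate $\alpha_{\rm data}$ to $\alpha$.

Let $r_{iq}(t)$ and $v_{iq}(t)$ be the number and total loss of the candidates admitted at $t$ in family $(i,q)$. Set $r_i=\sum_qr_{iq}$, $v_i=\sum_qv_{iq}$, and

$$\ell_i^{\rm fam}(t)=\frac1Q\sum_q\frac{v_{iq}(t)}{r_{iq}(t)\vee1},\qquad \ell_i^{\rm img}(t)=\frac{v_i(t)}{r_i(t)\vee1}.$$

These losses need not be monotone in $t$. Let $\mathcal A(t)$ be the admitted test candidates and $R(t)=|\mathcal A(t)|$. The grid $\Lambda$ consists of $-\infty$ and the finite entry times in all $n+m$ blocks, so every real threshold is equivalent to a grid point. Finally, $K$ is the largest number of finite entry times in any of these blocks. It is observed without labels, and no bound on it is assumed.

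## 3 Method

### 3.1 Randomized block calibration and control

**The plug-in benchmark.** A threshold $t$ *passes at offset $a$* if

$$\sum_{i=1}^n\ell_i^s(t)+a\le\alpha_s(n+1)\qquad\text{for each }s\in\mathcal S\setminus\{\mathrm{data}\},\tag{2}$$

and, when $\mathrm{data}\in\mathcal S$,

$$\frac m{n+1}\Big(\sum_{i=1}^nv_i(t)+aK\Big)\le\alpha\big(R(t)-aK\big).\tag{3}$$

Let $\hat t_a$ be the largest passing point of $\Lambda$, or $-\infty$ if none passes. The offset is measured in worst-case images: (3) adds $a$ entirely false images to calibration and removes $a$ full images from the test count. With one candidate per image, (3) is the conformal form of the Benjamini–Hochberg condition (Benjamini & Hochberg, 1995; Jin & Candès, 2023a), apart from its additive constants. For general blocks, no constant offset makes the plug-in rule valid (Theorem 3).

**The release rule.** Put $\lambda=2^{|\mathcal S|}$ and fix a real number $\kappa\ge\lambda$. When $\mathrm{data}\in\mathcal S$, define

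$$\mu=\frac m{n+1},\qquad\Delta=K(\mu+\alpha),\qquad F=\frac{(\kappa-1)\Delta}\alpha .$$

Otherwise set $F=0$. Let $D(t)=R(t)\vee F$. For real $c$, let $\tau_c$ be the largest $t\in\Lambda$ that satisfies (2) with $a=c$ and, when $\mathrm{data}\in\mathcal S$,

$$\mu\sum_{i=1}^nv_i(t)+c\Delta\le\alpha D(t).\tag{4}$$

Set $\tau_c=-\infty$ if there is no such point. Condition (4) is (3) with a floor on the test count.

If $K=0$, or if $\alpha_s(n+1)<\kappa$ for some $s\in\mathcal S\setminus\{\mathrm{data}\}$, release nothing. Otherwise proceed in three steps.

1. Independently of the data, draw $G$ with
$$\Pr(G=g)=p_g=\frac1\kappa\Big(1-\frac1\kappa\Big)^g,\qquad g=0,1,\dots,\tag{5}$$
and set $c=\kappa-1-G$. This offset has mean zero.
2. Start from the set $\mathcal A(\tau_{c+1})$.
3. Make one pass for each $s\in\mathcal S$, from the finest partition to the coarsest. If cell $P\in\mathcal P_s$ currently holds the set $W$, use a fresh coin to keep all of $W$ with probability $|W|/N_P$, and otherwise delete all of it. Here $N_P=|\mathcal A(\tau_c)\cap P|\vee1$ for a family or image, and $N_P=D(\tau_c)$ for the dataset.

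The surviving set is $\mathcal R$. Since $\tau_{c+1}\le\tau_c$, the probabilities in step 3 are at most one.

**Example 1 (Query and image control do not protect the dataset).** *Let $Q=1$ and give every candidate evidence one. Independently, each image has $M$ false candidates with probability $p=\alpha/2$, and otherwise has one correct candidate. If $H$ calibration images are of the first kind, both rules of Anonymous (2026) assign every test candidate the score $(n+1)/(H+1)$. They release everything when this score is at least $1/\alpha$, which has probability tending to one. As $n,m\to\infty$, their dataset FDR tends to $pM/(pM+1-p)$. This is arbitrarily close to one for large $M$.*

**Theorem 1 (Simultaneous control with a release guarantee).** *Assume that the $n+m$ blocks are exchangeable, and let $\kappa\ge2^{|\mathcal S|}$. Randomized block calibration satisfies*

$$\mathrm{FDR}_s\le\alpha_s\qquad\text{for every }s\in\mathcal S.\tag{6}$$

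*For every realization of the blocks, it also satisfies*

$$\mathbb E\big[\,|\mathcal R|\ \big|\ Z_1,\dots,Z_{n+m}\big]\ \ge\ R(\hat t_\kappa).\tag{7}$$

*If $\mathcal S=\{\mathrm{fam}\}$, the count bound holds separately in every family.*

*Proof sketch.* For test image $j$, form an oracle threshold by moving that image, with its labels, into the calibration set. This threshold lies between $\tau_{c+1}$ and $\tau_c$. Step 3 makes the expected error contribution of image $j$ no larger than its oracle contribution. Exchangeability then bounds the dataset contribution by the expectation of $(\alpha-c\,h_j(c))/m$, where $h_j$ is nondecreasing. A mean-zero $c$ has $\mathbb E[c\,h_j(c)]\ge0$, which gives control. The other targets are simpler, because their factor $h_j$ is constant.

For the count, put $x_g=R(\tau_{\kappa-g})$. If $x_0>0$, the expected output given $G=g$ is at least $\kappa x_g-(\kappa-1)x_{g+1}$. Since $(\kappa-1)p_g=\kappa p_{g+1}$, the average over $g$ telescopes to $x_0=R(\hat t_\kappa)$. Appendices A.1–A.4 give the full proof.

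With all three targets and $\kappa=8$, one output has the mean-family guarantee of Anonymous (2026, Proposition 1), the within-image pooled guarantee of its Corollary 1, and dataset control. That work also tunes a nominal level against calibration precision and query-average error together, without certifying the selection. For a fixed evidence map, $\mathcal S=\{\mathrm{fam},\mathrm{data}\}$ and $\kappa=4$ give a certified counterpart.

### 3.2 How many detections are released

Because (7) holds on every dataset, it gives direct comparisons with earlier rules. Block e-BH also selects from a nested path. For a family of size $K_{iq}$ with ordered evidence $\phi_{(1)}\ge\dots\ge\phi_{(K_{iq})}\ge0$, give rank $k$ the entry time

$$\min_{k\le l\le K_{iq}}\frac{K_{iq}}{l\,\phi_{(l)}},\tag{8}$$

where division by zero gives $+\infty$.

**Corollary 1 (Comparison on the mean-family target).** *Let $\mathcal S=\{\mathrm{fam}\}$ and $\kappa=2$. On every dataset and in every family, the expected release count is at least the count of either of the following:*

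*(a) block e-BH at any positive level up to $\alpha_{\rm fam}-2/(n+1)$, when the entry times are (8);*

*(b) any set $\mathcal A(t)$ with $\sum_{i\le n}\ell_i^{\rm fam}(t)+1\le(\alpha_{\rm fam}-\delta)(n+1)$, where $\delta\ge1/(n+1)$.*

Part (b) covers the adjusted selector of Aldirawi et al. (2026, Theorem 1) at the same target level, applied to $M$ thresholds with the empty release as fallback. Its correction $\delta$ exceeds $\sqrt{\log(2M)/(2n)}$.

**Correct detections.** A large count would be of little value if it came from occasional releases full of errors. A slightly larger $\kappa$ gives a bound on the correct output $\mathrm{TP}=|\mathcal R|-y(\mathcal R)$.

**Proposition 1 (Correct releases).** *Under the assumptions of Theorem 1, suppose that $\mathrm{data}\in\mathcal S$, $\kappa\ge\lambda/(1-\alpha)$, and $\mathbb EK<\infty$. Then*

$$\mathbb E[\mathrm{TP}]\ge(1-\alpha)\,\mathbb E[R(\hat t_\kappa)]-\lambda\,\mathbb E\big[F\,\mathbf 1\{R(\hat t_\kappa)=0\}\big].\tag{9}$$

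*Suppose further that the blocks are i.i.d. from a fixed law with bounded candidate counts. Let $t$ satisfy $\mathbb Ev_1(t)<\alpha\,\mathbb Er_1(t)$ and $\mathbb E\ell_1^s(t)<\alpha_s$ for the other selected targets. Then*

$$\liminf_{n,m\to\infty}\ \mathbb E[\mathrm{TP}]/m\ \ge\ (1-\alpha)\,\mathbb Er_1(t).$$

A population threshold $t^\circ$ that exactly spends the dataset budget yields $(1-\alpha)\mathbb Er_1(t^\circ)$ correct detections per image. The rule attains this value whenever $\mathbb Er_1(t^\circ)$ is approached along strictly feasible thresholds.

**Withheld output.** The dataset pass can withhold the whole release. For $\mathcal S=\{\mathrm{data}\}$ and $x_0>0$, its probability of doing so is exactly $\sum_gp_g(1-x_g/x_{g+1})$, with $x_g=R(\tau_{\kappa-g})$. The user can compute this before drawing. It is at most $d/x_0$ if one unit of offset changes the count by at most $d$.

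## 4 Sharpness

In this section $\mathcal S=\{\mathrm{data}\}$. A *release rule* is any randomized function of the labeled calibration blocks and unlabeled test blocks. It may release any subset of the test candidates and may be tailored to the data law. Both lower bounds use i.i.d. images, one query, and binary losses.

### 4.1 Two images are necessary

Theorem 1 gives one valid rule with $\mathbb E|\mathcal R|\ge\mathbb E R(\hat t_2)$ under every exchangeable law. The next result rules out every smaller offset, whatever the ratio of calibration to test images.

**Theorem 2 (The constant two is optimal).** *Fix $\alpha\in(0,1/2]$ and $a\in[0,2)$. For all sufficiently large $\min(n,m)$, there is an image law under which every release rule with $\mathrm{FDR}_{\rm data}\le\alpha$ has*

$$\mathbb E|\mathcal R|<\mathbb E R(\hat t_a).$$

*Proof sketch.* Rare images contain many extra candidates, which are all false with probability $2\alpha$ and otherwise all correct. The smallest attainable false fraction is then essentially bounded below by a constant times the release count. Validity therefore caps the expected count, even for rules that sometimes abstain. The plug-in count involves the reciprocal of an estimated slope, and convexity biases it upward by nearly two units of offset. Appendix B.1 gives the calculation.

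### 4.2 Randomization is necessary

For a deterministic rule, a bound of the form (7) must hold with certainty. This requires a growing offset.

**Theorem 3 (A sure count costs $\sqrt n$ images).** *Fix $\alpha\in(0,1)$. For all sufficiently large $n$, there is an image law with the following property. If $m\ge n$ and $0\le a\le\sqrt{\alpha(1-\alpha)n}/60$, every release rule with $|\mathcal R|\ge R(\hat t_a)$ almost surely has $\mathrm{FDR}_{\rm data}>\alpha$.*

In particular, the plug-in rule itself is invalid at these offsets. Appendix B.2 contains the proof.

## 5 Discussion and Conclusion

Exchangeability of complete images suffices to control error per query, per image, and over a dataset with one release. For the dataset target at levels up to $1/2$, the worst-case price relative to the plug-in threshold is exactly two images.

The guarantees average over the rule's randomness, so the draw must not be repeated after its outcome is seen. The count bound compares expected sizes and does not make the release a superset of the plug-in or block e-BH output. We also do not control the expected maximum family FDP, which the maximum-reference rule of Anonymous (2026) does.

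The dataset correction scales with the largest block. It is small when $K(1/n+\alpha/m)$ is small compared with $\alpha$ times the mean release count per image, so small samples call for a score floor or cap. Our lower bounds concern the dataset target alone, and we do not know whether four and eight are optimal for simultaneous control. The results are theoretical, and we have not measured recovery on detection benchmarks.

## SUPPLEMENTARY MATERIAL

Appendix A proves the results of Section 3, Appendix B proves the lower bounds, and Appendix C reviews related work.

## A PROOFS OF MAIN RESULTS

If $K=0$ or a selected family or image level has $\alpha_s(n+1)<\kappa$, then $\mathcal R=\varnothing$ and $R(\hat t_\kappa)=0$. Statements (6), (7), and (9) are immediate in these cases. The event $\{K>0\}$ is invariant under permutations of the blocks, so conditioning on it preserves exchangeability. In proving these statements, we therefore assume that neither case occurs.

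### A.1 Oracle thresholds

Fix a test index $j$. Let $I_j=\{1,\dots,n\}\cup\{j\}$ and $D_j(t)=(R(t)-r_j(t))\vee F$. For real $c\le\kappa-1$, let $t^*_{j,c}$ be the largest $t\in\Lambda$ satisfying

$$\sum_{i\in I_j}\ell_i^s(t)+c\le\alpha_s(n+1)\qquad\text{for each }s\in\mathcal S\setminus\{\mathrm{data}\},\tag{10}$$

and, when $\mathrm{data}\in\mathcal S$,

$$\mu\sum_{i\in I_j}v_i(t)+c\Delta\le\alpha D_j(t).\tag{11}$$

The point $-\infty$ qualifies because $c\le\alpha_s(n+1)$ and $c\Delta\le\alpha F$. Thus $t^*_{j,c}$ exists and satisfies these constraints.

**Lemma 1 (Symmetry and bracketing).** *The quantities $t^*_{j,c}$, $K$, and $D_j(\cdot)$ are invariant under permutations of the blocks indexed by $I_j$. The threshold $t^*_{j,c}$ is nonincreasing in $c$, and*

$$\tau_{c+1}\le t^*_{j,c}\le\tau_c.\tag{12}$$

*Proof.* The grid $\Lambda$ and the numbers $K,\Delta,F$ are symmetric in all blocks. The count $R-r_j$ uses only blocks outside $I_j$, and the sums in (10)–(11) are symmetric over $I_j$. This proves invariance. Increasing $c$ shrinks the feasible set.

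Suppose $t$ satisfies (10)–(11). Dropping the nonnegative terms of image $j$ and using $D_j\le D$ gives (2) and (4) at offset $c$. Hence $t^*_{j,c}\le\tau_c$.

Suppose $t$ satisfies (2) and (4) at offset $c+1$. Then (10) holds because $\ell_j^s(t)\le1$. Condition (11) holds because

$$\mu v_j(t)+\alpha\big(D(t)-D_j(t)\big)\le\mu K+\alpha K=\Delta.$$

Hence $\tau_{c+1}\le t^*_{j,c}$. This also holds when no such $t$ exists, since then $\tau_{c+1}=-\infty$. □

### A.2 The deletion passes

Write $\mathbb E_{\rm coin}$ for expectation over step 3, with the blocks and $c$ fixed.

**Lemma 2 (Error and size after deletion).** *For every $s\in\mathcal S$ and $P\in\mathcal P_s$,*

$$\mathbb E_{\rm coin}\,\mathrm{FDP}(\mathcal R\cap P)\le\frac{y(\mathcal A(\tau_{c+1})\cap P)}{N_P}.\tag{13}$$

*Moreover,*

$$\mathbb E_{\rm coin}|\mathcal R|\ge\lambda R(\tau_{c+1})-(\lambda-1)D(\tau_c).\tag{14}$$

*Proof.* Let $W\subseteq\mathcal A(\tau_{c+1})\cap P$ be the content of $P$ just before pass $s$. Later passes delete only unions of whole cells of $\mathcal P_s$. The final content of $P$ is therefore empty if its own coin deletes it, and is $W$ or empty otherwise. Given $W$, its expected FDP is at most $(|W|/N_P)\,\mathrm{FDP}(W)=y(W)/N_P$. This proves (13).

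A cell of current size $u$ has expected size $u^2/N_P\ge2u-N_P$ after its pass. In a family or image pass, sum this inequality over the cells that meet $\mathcal A(\tau_c)$. The other cells are empty, and the summed values of $N_P$ total $R(\tau_c)\le D(\tau_c)$. In the dataset pass, $N_P=D(\tau_c)$. Each pass thus at most doubles the expected difference between $D(\tau_c)$ and the current total size. After $|\mathcal S|$ passes,

$$D(\tau_c)-\mathbb E_{\rm coin}|\mathcal R|\le\lambda\big(D(\tau_c)-R(\tau_{c+1})\big),$$

which is (14). □

### A.3 Error control

Since $c$ is independent of the blocks, we may first fix it and then average.

**Families and images.** The functions $v_{jq}$ and $r_{jq}$ are nondecreasing. By (12) and (13), the expected FDP of family $(j,q)$ over the coins is at most

$$\frac{v_{jq}(\tau_{c+1})}{r_{jq}(\tau_c)\vee1}\le\frac{v_{jq}(t^*_{j,c})}{r_{jq}(t^*_{j,c})\vee1}$$

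when the family target is selected. The same bound holds with $v_j,r_j$ for the image target. Thus the error of image $j$ for target $s$ is bounded by $\ell_j^s(t^*_{j,c})$. Exchangeability, Lemma 1, and (10) give

$$\mathbb E\big[\ell_j^s(t^*_{j,c})\mid c\big]=\mathbb E\Big[\frac1{n+1}\sum_{i\in I_j}\ell_i^s(t^*_{j,c})\ \Big|\ c\Big]\le\alpha_s-\frac c{n+1}.$$

The law (5) has mean $\kappa-1$, so $\mathbb Ec=0$. Averaging over $c$ and $j$ proves (6) for these targets.

**The dataset.** The functions $v_j$ and $D_j$ are nondecreasing, and $0<F\le D_j\le D$. By (12) and (13),

$$\mathbb E_{\rm coin}\,\mathrm{FDP}(\mathcal R)\le\sum_{j=n+1}^{n+m}\frac{v_j(\tau_{c+1})}{D(\tau_c)}\le\sum_{j=n+1}^{n+m}\frac{v_j(t^*_{j,c})}{D_j(t^*_{j,c})}.$$

Set $h_j(c)=\Delta/D_j(t^*_{j,c})$. Exchangeability, Lemma 1, and (11) give

$$\mathbb E\left[\frac{v_j(t^*_{j,c})}{D_j(t^*_{j,c})}\,\middle|\,c\right]=\frac1m\,\mathbb E\left[\frac{\mu\sum_{i\in I_j}v_i(t^*_{j,c})}{D_j(t^*_{j,c})}\,\middle|\,c\right]\le\frac{\alpha-\mathbb E[c\,h_j(c)\mid c]}m.\tag{15}$$

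For fixed blocks, $h_j$ is nondecreasing on $(-\infty,\kappa-1]$, because $t^*_{j,c}$ is nonincreasing in $c$ and $D_j$ is nondecreasing. Hence $c\,h_j(c)\ge c\,h_j(0)$ for either sign of $c$. Both sides are integrable, since $0<h_j\le\alpha/(\kappa-1)$. The variable $h_j(0)$ depends only on the blocks, so

$$\mathbb E[c\,h_j(c)]\ge\mathbb E[c]\,\mathbb E[h_j(0)]=0.$$

Averaging (15) over $c$ and summing over $j$ gives $\mathrm{FDR}_{\rm data}\le\alpha$. This proves (6).

### A.4 The release count

If $\mathrm{data}\in\mathcal S$, any threshold satisfying (4) at offset $\kappa$ has $\alpha D(t)\ge\kappa\Delta>\alpha F$, so $D(t)=R(t)>F$. Conditions (3) and (4) are therefore equivalent at this offset. If $\mathrm{data}\notin\mathcal S$, then $D=R$ by definition. In both cases $\tau_\kappa=\hat t_\kappa$. Since $\tau_c$ is nonincreasing in $c$,

$$R(\hat t_\kappa)>0\quad\Longrightarrow\quad D(\tau_c)=R(\tau_c)\ \text{ for all }c\le\kappa.\tag{16}$$

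For any bounded sequence $(z_g)$, the relation $(\kappa-1)p_g=\kappa p_{g+1}$ gives

$$\sum_{g\ge0}p_g\big(\kappa z_g-(\kappa-1)z_{g+1}\big)=\kappa\sum_{g\ge0}\big(p_gz_g-p_{g+1}z_{g+1}\big)=z_0.\tag{17}$$

Fix the blocks and let $x_g=R(\tau_{\kappa-g})$, a bounded nondecreasing sequence. There is nothing to prove if $x_0=0$. Otherwise, on $G=g$, equations (14) and (16) give

$$\mathbb E_{\rm coin}|\mathcal R|\ge x_{g+1}-\lambda(x_{g+1}-x_g)\ge\kappa x_g-(\kappa-1)x_{g+1}.$$

Averaging with (17) proves (7).

For $\mathcal S=\{\mathrm{fam}\}$, take $z_g=r_{jq}(\tau_{\kappa-g})$. On $G=g$, family $(j,q)$ has expected count

$$\frac{z_g^2}{z_{g+1}\vee1}\ge2z_g-z_{g+1}\ge\kappa z_g-(\kappa-1)z_{g+1}.$$

Identity (17) gives the bound in that family and completes the proof of Theorem 1. □

### A.5 Comparison with earlier rules

By the familywise count bound, it suffices to show that each comparator in Corollary 1 uses a threshold passing at offset two. This is immediate for (b).

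For (a), recall the block e-BH rule. Let $B_i$ be the query average of $K_{iq}^{-1}\sum_xy(x)\phi(x)$, where the sum runs over family $(i,q)$ and empty families contribute zero. Define $U_i$ in the same way without $y(x)$, and put $C=\sum_{i\le n}B_i$. At level $\alpha'$, the rule releases nothing in image $j$ if $U_j+C=0$. Otherwise it sets $t_j=\alpha'(n+1)/(U_j+C)$ and releases each family up to the largest rank $l$ with $t_j\phi_{(l)}\ge K_{jq}/l$. These are the candidates whose entry time (8) is at most $t_j$.

At any $t>0$, each admitted candidate in family $(i,q)$ satisfies $1/r_{iq}(t)\le t\phi(x)/K_{iq}$. Multiplying by $y(x)$, summing, and averaging over queries gives $\ell_i^{\rm fam}(t)\le tB_i$. Therefore

$$\sum_{i\le n}\ell_i^{\rm fam}(t_j)\le t_jC\le\alpha'(n+1)\le\alpha_{\rm fam}(n+1)-2.\qquad\square$$

### A.6 Correct releases

By (12), $y(\mathcal R)\le\sum_jv_j(t^*_{j,c})$, with the sum over test images. Exchangeability and (11) give

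$$\mathbb E[v_j(t^*_{j,c})\mid c]\le\frac1m\,\mathbb E[\alpha D_j(t^*_{j,c})-c\Delta\mid c]\le\frac1m\,\mathbb E[\alpha D(\tau_c)-c\Delta\mid c].$$

All terms are integrable because $\mathbb EK<\infty$, and $\mathbb E[c\Delta]=0$. Thus $\mathbb E\,y(\mathcal R)\le\alpha\,\mathbb ED(\tau_c)$.

Let $z_g=D(\tau_{\kappa-g})$, so that $D(\tau_c)=z_{G+1}$. By (16), $R(\tau_{c+1})\ge z_G-F\mathbf 1\{R(\hat t_\kappa)=0\}$. Combining these facts with (14) yields

$$\mathbb E[\mathrm{TP}]\ge\mathbb E\big[(1-\alpha)z_{G+1}-\lambda(z_{G+1}-z_G)\big]-\lambda\,\mathbb E\big[F\mathbf 1\{R(\hat t_\kappa)=0\}\big].$$

Since $\lambda\le(1-\alpha)\kappa$, the first integrand is at least $(1-\alpha)(\kappa z_G-(\kappa-1)z_{G+1})$. By (17), the conditional mean of this lower bound given the blocks is $(1-\alpha)z_0\ge(1-\alpha)R(\hat t_\kappa)$. This proves (9).

For the limit, bounded counts give $\Delta/m\to0$ and $F/m\to0$ uniformly. By the law of large numbers, the strictly feasible threshold $t$ passes at offset $\kappa$ with probability tending to one, and $R(t)/m\to\mathbb Er_1(t)$ in probability. Hence $\liminf\mathbb ER(\hat t_\kappa)/m\ge\mathbb Er_1(t)$. Dividing (9) by $m$ completes the proof of Proposition 1. □

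## B LOWER BOUNDS

### B.1 Proof of Theorem 2

Fix constants $a/2<\rho<\bar\rho<1$ and let $\nu=\min(n,m)$. All asymptotic notation refers to $\nu\to\infty$ and is uniform in $m/n$. Constants may depend on $\alpha,a,\rho,\bar\rho$.

**The image law.** Set

$$\theta=\nu^{-2/3},\qquad w=m^2,\qquad b=\lceil w\nu^{-1/6}\rceil,\qquad f=\lfloor\alpha(b-\rho\theta w)\rfloor .$$

Then $0\le f\le\alpha b$. Every image has $b$ *base* candidates with entry time zero, of which a uniformly random set of $f$ are false. Independently, with probability $\theta$, the image is *large* and has $w$ extra candidates with entry times $1,\dots,w$. The extra candidates are all false with probability $2\alpha$ and otherwise all correct. Unlabeled images reveal only their entry times.

Let $J\sim\mathrm{Bin}(m,\theta)$ count large test images. Let $H\sim\mathrm{Bin}(n,2\alpha\theta)$ count calibration images with false extra candidates. These counts are independent. Define

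$$d=\frac{m(\alpha b-f)}\alpha,\qquad r_0=mb+d,\qquad\sigma^2=\frac1{\theta m}+\frac1{\alpha\theta n},\qquad\Gamma=m\theta w\sigma^2=w\Big(1+\frac m{\alpha n}\Big).$$

We have $\rho m\theta w\le d\le\rho m\theta w+m/\alpha$, so $d/(m\theta w)\to\rho$. Also $\sigma\to0$, $\Gamma\ge wm/\nu\ge m^2$, and

$$\Delta\le\bar\Delta:=(b+w)(\alpha+m/n)=(1+o(1))\,\alpha\Gamma.\tag{18}$$

**An upper bound for valid rules.** Condition on the observed data and the rule's randomness. Each test base candidate is false with probability $f/b=\alpha(2-r_0/(mb))$. Each extra candidate is false with probability $2\alpha\ge f/b$. A release of size $r\ge mb$ therefore has expected false count at least

$$mf+2\alpha(r-mb)=\alpha(2r-r_0).$$

A nonempty release of size below $mb$ has expected FDP at least $f/b$. With $r'=r\vee mb$, every nonempty release thus has conditional expected FDP at least

$$\alpha\Big(2-\frac{r_0}{r'}\Big)=\frac\alpha{r_0}\Big(r'-\frac{(r'-r_0)^2}{r'}\Big)\ge\frac\alpha{r_0}\Big(r-\frac{d^2+J^2w^2}{mb}\Big).$$

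The inequality uses $-d\le r'-r_0\le Jw$. The last expression is also a lower bound when $r=0$. Consequently, $\mathrm{FDR}_{\rm data}\le\alpha$ implies

$$\mathbb E|\mathcal R|\le r_0+\frac{d^2+w^2\,\mathbb EJ^2}{mb}=r_0+O\Big(\frac{m\theta^2w^2}b\Big)=r_0+O(wm\nu^{-7/6})=r_0+o(\Gamma).\tag{19}$$

**A lower bound for the plug-in count.** At threshold $k\in\{0,\dots,w\}$, the test count is $mb+Jk$ and the calibration loss is $nf+Hk$. Since $\mu\le m/n$, this threshold passes at offset $a$ whenever

$$k\Big(\frac mnH-\alpha J\Big)\le\alpha d-a\bar\Delta .$$

Write $J=m\theta(1+\zeta)$, $H=2\alpha\theta n(1+\xi)$, and $u=2\xi-\zeta$. The condition becomes $k(1+u)\le w\rho'$, where

$$\rho'=\frac{d-a\bar\Delta/\alpha}{m\theta w}\longrightarrow\rho .$$

For large $\nu$ we have $0<\rho'\le\bar\rho$. Put $\psi(u)=\rho'/((1+u)\vee\rho')\in(0,1]$. The threshold $\lfloor w\psi(u)\rfloor$ passes, so

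$$R(\hat t_a)\ge mb-J+m\theta w(1+\zeta)\psi(u).\tag{20}$$

With $C_0=2/(1-\bar\rho)^2$, every real $u$ satisfies

$$\psi(u)\ge\rho'\big(1-u+u^2-C_0|u|^3\big).\tag{21}$$

For $1+u\ge\bar\rho$, this follows from $1/(1+u)=1-u+u^2-u^3+u^4/(1+u)$. For $1+u<\bar\rho$, we have $\psi(u)\ge\rho'$ and $|u|>1-\bar\rho$, so that $|u|+u^2\le C_0|u|^3$.

The variables $\zeta$ and $\xi$ are independent and centered, with

$$\mathbb E\zeta^2=\frac{1-\theta}{\theta m},\qquad\mathbb E\xi^2=\frac{1-2\alpha\theta}{2\alpha\theta n}.$$

A binomial variable with mean $\beta$ has fourth central moment at most $3\beta^2+\beta$. Hence $\mathbb E\zeta^4$ and $\mathbb E\xi^4$ are $O(\sigma^4)$. By Hölder's inequality, $\mathbb E[|\zeta|u^2]$ and $\mathbb E[(1+\zeta)|u|^3]$ are $O(\sigma^3)$. Multiply (21) by $1+\zeta\ge0$ and take expectations:

$$\frac{\mathbb E[(1+\zeta)\psi(u)]}{\rho'}\ge1-\mathbb E[\zeta u]+\mathbb Eu^2-O(\sigma^3)=1+2\,\mathbb E\zeta^2+4\,\mathbb E\xi^2-O(\sigma^3)=1+(2-o(1))\sigma^2.$$

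Substitute this into (20), and use (18) and $\mathbb EJ\le m=o(\Gamma)$. We obtain

$$\mathbb ER(\hat t_a)\ge mb+d-\frac{a\bar\Delta}\alpha+(2\rho-o(1))\Gamma=r_0+(2\rho-a-o(1))\Gamma.$$

Since $2\rho>a$, this exceeds the bound (19) for all sufficiently large $\nu$. □

### B.2 Proof of Theorem 3

Let $\sigma=\sqrt{\alpha(1-\alpha)/n}$, $p=\alpha+\sigma$, and $f=\lfloor(\alpha-\sigma/15)n\rfloor$. Take $n$ large enough that $p<1$ and $f\ge0$. Every image has $n$ candidates with entry time zero, of which a uniformly random set of $f$ are false. It has $n$ further candidates with entry time one, which are all false with probability $p$ and otherwise all correct. Unlabeled images are identical.

Here $K=2n$ and $a\le\sigma n/60$. Since $m\ge n$, we have $\mu+\alpha\le2m/n$, and hence $a\Delta\le\sigma nm/15$. Threshold zero always passes, because

$$\mu nf+a\Delta\le mf+\sigma nm/15\le\alpha mn.$$

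Let $H\sim\mathrm{Bin}(n,p)$ count calibration images whose second group is false. Moving to threshold one adds $\mu Hn\le mH$ to the left side and $\alpha mn$ to the right side. Threshold one therefore passes when $H\le\alpha n$.

A rule with $|\mathcal R|\ge R(\hat t_a)$ almost surely must always release something, and must release everything when $H\le\alpha n$. Given the observed data and the rule's randomness, every test candidate is false with probability at least $f/n$. The full release has expected FDP $(f/n+p)/2$. Thus

$$\mathrm{FDR}_{\rm data}\ge\frac fn+\frac{p-f/n}2\Pr(H\le\alpha n)\ge\alpha-\frac\sigma{15}-\frac1n+\frac\sigma2\Pr(H\le\alpha n).$$

By the central limit theorem for binomial arrays, $\Pr(H\le\alpha n)\to\Phi(-1)>0.158$, where $\Phi$ is the standard normal distribution function. Since $0.158/2>1/15$ and $1/n=o(\sigma)$, the right side exceeds $\alpha$ for all large $n$. □

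## C ADDITIONAL RELATED WORK

**Selection from grouped data.** The block model and the first two targets in (1) come from Anonymous (2026). The closest pooled result is that of Lee & Ren (2025), who assume exchangeability within groups and group sizes independent of the observations. Their thresholds omit the tested group from the discovery count, an idea we use in $D_j$. They recommend a reduced working level so that small perturbations do not erase the selection. Bai & Jin (2026) treat one candidate per instance with a bounded loss, using symmetric thresholds that depend on the unknown test loss, and give an asymptotic power analysis. Khazem (2026) allows arbitrary within-image dependence and batch control for anomaly localization, with evidence fixed in advance and a null-dominance condition. Nguyen & Fithian (2025) control FDR for valid p-values with a known dependency graph. The p-filter (Barber & Ramdas, 2017) also controls several partitions at once, but counts falsely selected groups where (1) averages false fractions inside them.

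**Risk control for one test block.** Comparing a computable threshold with a symmetric oracle is the central argument of conformal risk control (Angelopoulos et al., 2024). For non-monotone losses, Angelopoulos (2026) pays a stability term, and Aldirawi et al. (2026) pay a concentration term of order $\sqrt{\log M/n}$ on $M$ thresholds. Bai & Ramdas (2026) improve valid controllers by redistributing unused risk. These results concern losses of one test block, whereas the dataset FDP couples all test blocks through its denominator.

**Randomization and lower bounds.** Random pruning to repair a mismatch between anticipated and realized discovery counts appears in Fithian & Lei (2022) and Jin & Candès (2023b), with related methods in Xu & Ramdas (2023). Inequality (13) is an averaged form of the self-consistency condition of Blanchard & Roquain (2008), a form also used by Bai & Ramdas (2026). Nie & Wu (2023) show that optimal FDR trade-offs can require randomizing between thresholds. Our perturbation resembles the exponential noise used in online learning (Kalai & Vempala, 2005) and differential privacy (Dwork & Roth, 2014). Bounding FDP through conditional null probabilities is also standard; see Khazem (2026, Theorem 2). The new ingredients here are the mean-zero offset whose validity follows from (15), the cancellation (17) that recovers the pruning loss on every dataset, and the matching second-order lower bound.
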